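# The smallest detectable subgroup effect in Gaussian multi level cluster randomized trials with unknown covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sample size formulae for subgroup analysis in cluster randomized trials (CRTs) treat the variance components as known, yet the test must hold its level without knowing them. We determine what such a test can achieve for normally distributed outcomes. For every design and every convex covariance model, the smallest differential effect that a test of finite-sample level $\alpha$ can detect with a given power is $\sqrt{v+s}$, up to factors depending only on the level and the power. Here $v$ is the generalized least squares variance and $s$ is the value of an explicit convex program. The known-variance formula is asymptotically attainable if and only if $v^2/s^2$, a boundary-corrected form of Satterthwaite's degrees of freedom, diverges.

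If clusters are independent and the model allows arbitrary cluster-level random coefficients, then $v+s$ is comparable to the variance left after deleting the most informative cluster. The factor depends only on the number of fixed effects. For variance component models, one test attains the optimal order at all parameter values simultaneously, with a constant that also depends on the number of components. None of these results requires balance, many clusters or an interior parameter.

**Keywords:** cluster randomized trials; minimum detectable effect; sample size determination; Satterthwaite degrees of freedom; unbalanced designs.

## 1. Introduction

In a multi level cluster randomized trial, students may be nested in classes and classes in schools, with whole schools randomized. Investigators often ask whether the intervention works differently in two subgroups, which can be defined at any level. Heo and Leon (2008) give sample size formulae for the overall effect. Li et al. (2023) and Wang et al. (2023) give formulae for treatment effect heterogeneity and for subgroup-specific effects.

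Chakraborty, Wang, Tiwari and Ghosh (2024), the starting point of this article, treat subgroups of students and of classes in a balanced three-level trial. They prove that a plug-in test statistic is asymptotically normal as all three sample sizes grow. They then choose the sample size so that

$$\delta^2\ \ge\ (z_{1-\alpha/2}+z_{\phi})^2\,\mathrm{Var}(\hat\delta),\tag{1}$$

where $\delta$ is the differential effect and $\phi$ is the desired power. Formula (1) describes a test that knows the variance components. It does not tell us whether any test that holds its level without knowing them has this power.

Much is known about particular tests. Degrees-of-freedom approximations are due to Satterthwaite (1946), Giesbrecht and Burns (1985) and Kenward and Roger (1997); Karl et al. (2026) show that Satterthwaite's value can fall far below one. Jiang (1996) and Lyu and Welsh (2021) give large-sample theory for unbalanced mixed models. Ekvall and Bottai (2025) give uniform finite-sample approximations for score inference on variance parameters.

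Finite-sample level guarantees under normality appear in Ibragimov and Müller (2016), Pötscher and Preinerstorfer (2018), Hagemann (2019) and Hansen (2022). Carter, Schnepel and Steigerwald (2017) describe the cluster-robust $t$ test through an effective number of clusters.

The power lost through unknown variances has been expanded in regular large-sample settings (Hodges and Lehmann, 1970; Rothenberg, 1984). For a given problem it can be bounded numerically (Elliott, Müller and Watson, 2015). We know of no earlier characterization of the detectable effect that covers all tests and all designs.

### 1.1. Motivating example: an HIV prevention trial in The Bahamas

The trial analyzed by Chakraborty et al. (2024) has five schools per arm, three to five classes per school, and 933 students. Its subgroups are defined by gender and by class size. The design is unbalanced and the number of schools is small. Even with ten schools per arm and perfect balance, their simulations for class-level subgroups show Type I error rates between 0.069 and 0.079 at nominal level 0.05. To plan a confirmatory trial of this kind, one needs to know what remains detectable once the level is enforced.

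### 1.2. Our contributions

We assume throughout that the outcomes are normal and that the mean model is correct.

1. For any design and any convex covariance model, we find the smallest detectable effect up to factors depending only on $\alpha$ and $\phi$. We also give a necessary and sufficient condition for the known-variance calculation to be asymptotically attainable (Theorem 3.1.1).
2. For independent schools and a model that allows school-level random coefficients, the answer is to compute the variance in (1) *without the most informative school*. This is correct up to factors that also depend on the number of fixed effects (Theorem 3.2.1).
3. The tests behind these two results may use the planning values of the variance components, although their level does not depend on those values being right. For variance component models we construct one test that uses no planning values and has optimal order at every parameter. Its constant depends on the number of components (Theorem 3.3.1).

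The constants are not optimized. The theorems determine the order of the detectable effect and when the usual formula is asymptotically exact.

Several ideas come from earlier work. The quantity $s$ is a local modulus of continuity in the sense of Donoho and Liu (1991) and Cai and Low (2004), applied to a variance. Its dual is a quadratic statistic related to MINQUE (Rao, 1971) and to the detectors of Juditsky and Nemirovski (2016). The lower bounds use least favorable variances, as in Lehmann and Stein (1948). The proof of Theorem 3.2.1 uses Hansen's (2022) observation that the cluster jackknife is never biased downward. The proof of Theorem 3.3.1 uses estimation on a net (Le Cam, 1973) and a division of the level as in Berger and Boos (1994).

Section 2 describes the models, Section 3 states the results, Section 4 evaluates them in examples, and Section 5 concludes. Proofs are in the supplementary material.

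## 2. Statistical Model

### 2.1. The unified framework

Stack all responses in a vector $Y$ and suppose that

$$Y\sim N(X\beta,V),\qquad \beta\in\mathbb R^p,\quad V\in\mathcal V .\tag{2}$$

The matrix $X$ has full column rank $p$ and more than $p$ rows. The set $\mathcal V$ is a convex set of positive definite matrices. The differential effect is $\delta=\ell^T\beta$ for a fixed $\ell\ne0$.

A test $\psi(Y)\in[0,1]$ has *level* $\alpha$ if $E_{\beta,V}\psi\le\alpha$ for all $V\in\mathcal V$ and all $\beta$ with $\delta=0$. Fix $0<\alpha<\phi<1$ and a planning covariance $V_0\in\mathcal V$. The *smallest detectable effect* is

$$\Delta^*=\inf\{\Delta>0:\ \text{some level }\alpha\text{ test has }E_{\beta,V_0}\psi\ge\phi\text{ whenever }|\delta|\ge\Delta\},$$

with $\inf\emptyset=\infty$.

The generalized least squares (GLS) estimator at $V_0$ is $\hat\delta=a^TY$, with variance $v$ under $V_0$, where

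$$a=V_0^{-1}X(X^TV_0^{-1}X)^{-1}\ell,\qquad v=a^TV_0a .$$

Let $\zeta$ be standard normal, $z=z_{1-\alpha/2}$ and $\Pi(d)=\Pr(|\zeta+d|>z)$. Define $d_0>0$ by $\Pi(d_0)=\phi$. With $V_0$ known, the smallest detectable effect is

$$\Delta_0=d_0\sqrt v .$$

This is formula (1) with both tails of the test counted. Our aim is to compare $\Delta^*$ with $\Delta_0$.

We call (2) a *variance component model* with $r$ components if $\mathcal V$ consists of all positive definite matrices $V(\theta)=\sum_{k=1}^r\theta_kA_k$ with $\theta_k\ge0$, where the $A_k$ are given positive semidefinite matrices.

*Notations.* We write $\Phi$ for the standard normal distribution function and $z_q=\Phi^{-1}(q)$. The Euclidean, Frobenius and operator norms are $|\cdot|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$. The relation $A\preceq B$ means that $B-A$ is positive semidefinite, and $x_+=\max(x,0)$.

### 2.2. Subgrouping at level one

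Let $T_i$ be the treatment indicator of school $i$, and let $L_g$ indicate subgroup 1. For student $k$ in subgroup $g$ of class $j$, consider

$$Y_{ijgk}=\beta_0+\tau L_g+\xi T_i+\delta L_gT_i+u_i+u_{g(i)}+u_{j(i)}+u_{g(ij)}+e_{ijgk}.\tag{3}$$

The random terms are independent centered normal variables with respective variances $\sigma_3^2,\sigma_{\rm sg}^2,\sigma_2^2,\sigma_{\rm grp}^2,\sigma_e^2$. Removing the school-by-subgroup term $u_{g(i)}$ gives the level-one model equation of Chakraborty et al. (2024).

### 2.3. Subgrouping at level two

When whole classes belong to a subgroup, their model is

$$Y_{igjk}=\beta_0+\tau L_g+\xi T_i+\delta L_gT_i+u_i+u_{g(i)}+u_{j(ig)}+e_{igjk},\tag{4}$$

with variances $\sigma_3^2,\sigma_{\rm sg}^2,\sigma_1^2,\sigma_e^2$.

Both (3) and (4) are variance component models with $p=4$, and we allow all school, class and subgroup sizes to differ. Model (2) also covers further levels, covariates, school-level subgroups, and any single contrast involving subgroups at several levels at once.

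## 3. Methodology

### 3.1. The smallest detectable effect

Let

$$P=V_0^{-1}-V_0^{-1}X(X^TV_0^{-1}X)^{-1}X^TV_0^{-1},\qquad \|E\|_{V_0}^2=\mathrm{tr}(PEPE).$$

The quantity $\|E\|_{V_0}^2$ is twice the restricted Fisher information in the direction $E$. Define

$$s=\sup\{a^T(V-V_0)a:\ V\in\mathcal V,\ \|V-V_0\|_{V_0}\le1\},\qquad \nu=\frac{v^2}{s^2}.\tag{5}$$

Both take values in $[0,\infty]$. Informally, $s$ is the largest increase in the variance of $\hat\delta$ that the residuals cannot reliably reveal.

In a variance component model with $V_0=V(\theta)$, computing $s$ is a second-order cone program in $r$ variables:

$$s=\sup\Big\{\sum_kh_k\,a^TA_ka:\ \ h_k\ge-\theta_k\ \text{for all }k,\ \ \sum_{k,l}h_kh_l\,\mathrm{tr}(PA_kPA_l)\le1\Big\}.$$

If the restricted information $\mathcal I$ is invertible and the constraints $h_k\ge-\theta_k$ are inactive, then $\nu=2v^2/(\nabla v^T\mathcal I^{-1}\nabla v)$. This is Satterthwaite's formula. The next theorem shows that this number governs what any test can achieve, even when it is far below one.

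**Theorem 3.1.1.** *There are constants $c,C>0$, depending only on $\alpha$ and $\phi$, such that in every model (2) and at every $V_0\in\mathcal V$,*

$$1+c\min(\nu^{-1},\nu^{-1/2})\ \le\ \Big(\frac{\Delta^*}{\Delta_0}\Big)^2\ \le\ 1+C\nu^{-1/2}.\tag{6}$$

*Consequently:*

*(a) For constants $c',C'>0$ depending only on $\alpha$ and $\phi$,*
$$c'(v+s)\le(\Delta^*)^2\le C'(v+s).$$

*(b) Along any sequence of designs, models and planning covariances, with $\alpha$ and $\phi$ fixed, $\Delta^*/\Delta_0\to1$ if and only if $\nu\to\infty$.*

The constants do not depend on the number of observations, on $p$, or on the dimension of $\mathcal V$. Part (a) is a sample size rule. A design suffices for effects of size at least $\Delta$ if $\Delta^2>C'(v+s)$. No level $\alpha$ test makes it suffice if $\Delta^2<c'(v+s)$.

The two sides of (6) approach one at different rates as $\nu\to\infty$. Both rates occur.

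**Proposition 3.1.1.** *There is a sequence of models (2) with $\nu\to\infty$ along which $(\Delta^*/\Delta_0)^2-1$ has exact order $\nu^{-1}$. There is another along which it has exact order $\nu^{-1/2}$.*

### 3.2. Deleting the most informative school

We now use the cluster structure. Let $X_i$ contain the rows of $X$ belonging to school $i=1,\dots,N$. Consider two conditions.

* **(I)** Every $V\in\mathcal V$ is block diagonal by school.
* **(R)** For every $q\in\mathbb R^p$, the matrix $V_0+\mathrm{diag}(X_1qq^TX_1^T,\dots,X_Nqq^TX_N^T)$ belongs to $\mathcal V$.

Condition (I) says that schools are independent, and it holds in (3) and (4). Condition (R) says that the model allows the regression coefficients to vary randomly between schools.

Condition (R) does not hold in (3) and (4) as written. It holds once the pair $(u_{1(i)},u_{2(i)})$ is given an unrestricted $2\times2$ covariance matrix in each arm. The simulations of Hyun et al. (2024) show why subgroup-specific correlations should be allowed. Condition (R) also holds when the covariance within each school is left completely unspecified.

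Let $v_{(i)}$ be the GLS variance for $\delta$ at $V_0$ after school $i$ is deleted, with $v_{(i)}=\infty$ if $\delta$ is then not estimable. Put

$$v_{\max}=\max_iv_{(i)},\qquad \omega=v_{\max}-v .$$

**Theorem 3.2.1.**

*(a) Under (I), $s\le3p\,\omega+2\sqrt{p\,\omega v}$. Under (I) and (R), also $s\ge\omega^2/(v+2\omega)$, read as $\infty$ when $\omega=\infty$.*

*(b) Under (I) and (R), with $c,C>0$ depending only on $\alpha$ and $\phi$,*
$$c\,v_{\max}\ \le\ (\Delta^*)^2\ \le\ C\,p\,v_{\max}.$$
*Along a sequence of such models with bounded $p$, $\Delta^*/\Delta_0\to1$ if and only if $v_{\max}/v\to1$. The upper bound and the "if" assertion need only (I).*

*(c) If $V_0$ is block diagonal and $v_{\max}<\infty$, there is a nonrandomized jackknife test with level $\alpha$ under every block diagonal covariance. At every $V\preceq V_0$ its power is at least $\phi$ whenever $\delta^2\ge Cp\,v_{\max}$.*

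For a fixed number of fixed effects, all convex models satisfying (I) and (R) thus have the same order of detectable effect. Once the coefficients may vary between schools, further assumptions about dependence within schools gain at most a constant factor. By part (c), upper bounds on the variance components are enough for planning.

### 3.3. One test for all values of the variance components

In a variance component model, write $\hat\delta_\theta$, $v(\theta)$, $s(\theta)$, $\nu(\theta)$, $\Delta_0(\theta)$ and $\Delta^*(\theta)$ for the quantities above at $V_0=V(\theta)$.

**Theorem 3.3.1.** *Let $0<\gamma<\alpha$ and $z'=z_{1-(\alpha-\gamma)/2}$. There is a constant $C=C(r,\alpha,\gamma)$ such that every variance component model with $r$ components admits an interval $\mathcal J(Y)$ with the following properties at every $(\beta,\theta)$.*

*(a) $\Pr(\delta\in\mathcal J)\ge1-\alpha$.*

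*(b) With probability at least $1-\gamma$, the interval $\mathcal J$ is contained in*
$$\hat\delta_\theta\pm\big\{z'\sqrt{v(\theta)}+C\sqrt{s(\theta)}\big\}.$$

*Hence the test that rejects when $0\notin\mathcal J$ has level $\alpha$, and its power is at least*

$$\Pr\big(|\zeta+\delta/\sqrt{v(\theta)}|>z'+C\nu(\theta)^{-1/4}\big)-\gamma .\tag{7}$$

Take $\gamma=\min(\alpha,1-\phi)/2$. By (7) and Theorem 3.1.1(a), this one test has power at least $\phi$ for $|\delta|\ge C(r,\alpha,\phi)\Delta^*(\theta)$, simultaneously at all $\theta$. Given $\eta>0$, a sufficiently small $\gamma$ also gives power at least $\phi$ for $|\delta|\ge(1+\eta)\Delta_0(\theta)$ wherever $\nu(\theta)\ge\nu_0(r,\alpha,\phi,\eta)$. This holds even if $\nu$ is small at other parameter values.

**Remark 3.3.1.** The test used for the upper bound in (6) is randomized. The supplement also gives a nonrandomized test that attains the order in Theorem 3.1.1(a) and the limit in Theorem 3.1.1(b).

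**Remark 3.3.2.** Theorem 3.3.1 uses the finitely many generators $A_k$. We do not claim it for general convex models, including those with an unrestricted covariance matrix of random effects.

## 4. Analytical Examples

### 4.1. Balanced designs

Suppose that each arm has $N_3\ge2$ schools. In (3), let each school have $N_2$ classes, with $n$ students of each subgroup per class. In (4), let each school have $n$ classes of each subgroup, with $N_1$ students per class.

**Proposition 4.1.1.** *At every parameter value, $f\le\nu\le2f$, where $v$ and $f$ are as follows.*

| Model | $v$ | $f$ |
|---|---|---|
| (3) without $u_{g(i)}$ | $4(\sigma_e^2+n\sigma_{\rm grp}^2)/(N_3N_2n)$ | $2N_3N_2-2$ |
| (3) | $4(\sigma_e^2+n\sigma_{\rm grp}^2+nN_2\sigma_{\rm sg}^2)/(N_3N_2n)$ | $2N_3-2$ |
| (4) | $4(\sigma_e^2+N_1\sigma_1^2+nN_1\sigma_{\rm sg}^2)/(N_3nN_1)$ | $2N_3-2$ |

In the first row, the known-variance formula is asymptotically attainable exactly when the number of classes grows. In the other two rows the number of schools must grow, even if the planning value of $\sigma_{\rm sg}^2$ is zero. With five schools per arm, those rows give $8\le\nu\le16$ however many students are enrolled.

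The level-one variance in Chakraborty et al. (2024) contains $nN_2\sigma_{\rm grp}^2$ in place of the $n\sigma_{\rm grp}^2$ in the first row. Their calculation uses a covariance in which the subgroup random effect is shared by the classes of a school. That corresponds to the term $u_{g(i)}$ in the second row.

### 4.2. An unbalanced design

Take model (3) or (4). In each arm, let $N_3-1\ge1$ schools have $k$ students in each subgroup, and let one school have $m\ge k(N_3-1)$ students in each subgroup. Put $m_0=k(N_3-1)$. Plan with $\sigma_e^2=1$, any $\sigma_3^2$, and all other components zero.

The GLS weights are $\pm1/(m+m_0)$, so $v=4/(m+m_0)$. Raising $\sigma_{\rm sg}^2$ by $t$ changes the covariance by a positive semidefinite matrix $E$ with

$$a^TEa\ge\frac{4tm^2}{(m+m_0)^2}\ge t .$$

Since $V_0\succeq I$, we have $P\preceq M$, where $M$ is the ordinary least squares residual projection. Therefore

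$$\|E\|_{V_0}\le\mathrm{tr}(PE)\le\mathrm{tr}(ME)\le4t\Big(\frac{mm_0}{m+m_0}+m_0\Big)\le8tm_0 .$$

Thus $s\ge1/(8m_0)$, while $v_{\max}\le4/m_0$. By Theorems 3.1.1 and 3.2.1(a), $\Delta^*$ has order $m_0^{-1/2}$ uniformly in $m$, although $\Delta_0\to0$ as $m\to\infty$. The known-variance formula can therefore be wrong by an arbitrarily large factor, however many schools there are, and no choice of test repairs it.

## 5. Conclusions

For normal outcomes and a convex covariance model, the effect that a valid subgroup test can detect is governed by $v+s$. The usual sample size formula is asymptotically attainable exactly when the degrees of freedom in (5) diverge. With independent schools, school-level random coefficients and a bounded number of fixed effects, both statements can be checked by recomputing the planning variance with each school left out in turn.

Three questions remain open here. The constants in our tests are too large for routine use, and practical ones would require numerical calibration or sharper inequalities. We have not treated nonnormal outcomes. We also do not know whether one test can be valid under arbitrary within-school dependence and have optimal order throughout a working mixed model, uniformly over designs.

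---

# Supplementary material

## S.1. Technical appendix

*Notations and identities.* Put $\varepsilon=s/v=\nu^{-1/2}$. Let the columns of $U$ form a basis of $\ker X^T$, normalized so that $U^TV_0U=I$. Then $UU^T=P$ and $U^TV_0a=0$. Define

$$Z=a^TY/\sqrt v,\qquad w=U^TY .$$

Under $(\beta,V)$, the vector $(Z,w)$ is nondegenerate normal with mean $(\delta/\sqrt v,0)$ and covariance

$$\begin{pmatrix}1+g&u^T\\u&I+H\end{pmatrix},\qquad g=\frac{a^T(V-V_0)a}{v},\quad u=\frac{U^TVa}{\sqrt v},\quad H=U^T(V-V_0)U .$$

The quantities $g,u,H$ are affine in $V$ and vanish at $V_0$. Also $\|H\|_F=\|V-V_0\|_{V_0}$, so

$$\varepsilon=\sup\{g:\ V\in\mathcal V,\ \|H\|_F\le1\}.$$

Positive definiteness gives $u^T(I+H)^{-1}u<1+g$. Hence

$$|u|^2\le2(1+g)\qquad\text{when }\|H\|_F\le1.\tag{S1}$$

By convexity, any attainable triple $(g,u,H)$ remains attainable after multiplication by $t\in[0,1]$.

The first lemma is a case of the Hunt–Stein theorem.

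**Lemma 1.** *If a level $\alpha$ test has power at least $\phi$ at $V_0$ whenever $|\delta|\ge\Delta$, then some test depending only on $(Z,w)$ has the same properties.*

*Proof.* Let the columns of $\Gamma$ be a basis of $\ell^\perp$. The kernel of $Y\mapsto(Z,w)$ is the column space of $X\Gamma$. We can therefore write $Y=Y^\circ+X\Gamma T$, where $Y^\circ$ is linear in $(Z,w)$ and $T$ is linear in $Y$.

Let $\psi$ be the given test. Put $\psi_m(y)=E\psi(y+mX\Gamma W)$, with $W$ a standard normal vector. These translations preserve $\delta$, so $\psi_m$ satisfies the same level and power inequalities as $\psi$. The total variation distance between $N(T,m^2I)$ and $N(0,m^2I)$ is at most $|T|/m$, and hence

$$|\psi_m(Y)-\psi_m(Y^\circ)|\le|T|/m .$$

The functions $\psi_m(Y^\circ)$ of $(Z,w)$ thus satisfy each inequality in the limit. Since $(Z,w)$ always has a Lebesgue density, any weak-* limit point in $L^\infty$ is a test with the required properties. ∎

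**Lemma 2.** *If $\varepsilon<\infty$, there is a symmetric matrix $G$ such that $S=w^TGw-\mathrm{tr}\,G$ satisfies*

$$E_{V_0}S^2\le2\varepsilon^2,\qquad \mathrm{Var}_V(Z)\le1+\varepsilon+E_VS\quad\text{for every }V\in\mathcal V .$$

*Proof.* The convex set of attainable pairs $(g,H)$ is disjoint from the open convex set $\{g>\varepsilon,\ \|H\|_F<1\}$. Separation gives a nonzero pair $(\lambda,G)$, with $\lambda\ge0$, such that

$$\lambda g-\mathrm{tr}(GH)\le\lambda\varepsilon-\|G\|_F\qquad\text{for all }V\in\mathcal V .$$

At $V_0$ this gives $\|G\|_F\le\lambda\varepsilon$. So $\lambda>0$, and we normalize $\lambda=1$. The claims follow from $E_VS=\mathrm{tr}(GH)$ and $E_{V_0}S^2=2\|G\|_F^2$. ∎

The matrix $G$ may be indefinite, and the variance of $S$ under other $V$ is not controlled. We therefore use anticoncentration. The next lemma is an explicit version, with a weaker exponent, of a case of the inequality of Carbery and Wright (2001).

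**Lemma 3.** *Let $S$ be a constant plus a quadratic form in a centered normal vector. For $0<\gamma<1$ put $t_\gamma=\gamma^{5/2}/12$. Then*
$$\Pr(|S|<t_\gamma|ES|)\le\gamma .$$

*Proof.* Assume $ES\neq0$ and put $b=t_\gamma|ES|$. Write $S-ES=\sum_j\lambda_j(\zeta_j^2-1)$ with independent standard normal $\zeta_j$, and let $\sigma^2=\sum_j\lambda_j^2$.

If $\sigma<4b/\gamma^2$, Chebyshev's inequality gives

$$\Pr(|S|<b)\le\Pr\big(|S-ES|>|ES|/2\big)\le\frac{8\sigma^2}{(ES)^2}\le\frac{128\,t_\gamma^2}{\gamma^4}\le\gamma .$$

Suppose that $\sigma\ge4b/\gamma^2$. We have

$$|Ee^{itS}|=\prod_j(1+4\lambda_j^2t^2)^{-1/4}\le(2\sigma|t|)^{-1/2}.$$

Also $1\{|x|<b\}\le e^{1/4}e^{-x^2/(4b^2)}=e^{1/4}Ee^{ix\zeta/(\sqrt2b)}$. Since $E|\zeta|^{-1/2}<1.73$,

$$\Pr(|S|<b)\le e^{1/4}2^{-1/4}E|\zeta|^{-1/2}\sqrt{b/\sigma}\le2\sqrt{b/\sigma}\le\gamma .\qquad∎$$

### Proof of Theorem 3.1.1

All constants in this proof depend only on $\alpha$ and $\phi$.

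*Step 1: a level $\alpha$ test.* Assume $\varepsilon<\infty$ and take $S$ from Lemma 2. Set

$$t=t_{\alpha/2},\qquad\lambda=\frac1{2\alpha t},\qquad B=1+\frac{3\lambda\varepsilon}{1-\phi}\ \ge\ 1+\varepsilon,$$

and define

$$\psi=1\{Z^2>z^2B\}\,\big(1-\lambda|S|/B\big)_+ .$$

Fix $V\in\mathcal V$ and $\delta=0$, and put $m=|E_VS|/B$. Lemma 2 gives $\mathrm{Var}_V(Z)\le B(1+m)$. The derivative of $2\Phi(-z/\sqrt{1+m})$ in $m$ is at most $\sup_xx\Phi'(x)<1/4$. Hence

$$\Pr(Z^2>z^2B)\le\alpha+m/4 .$$

By Lemma 3, the event $F=\{|S|\ge tmB\}$ has probability at least $1-\alpha/2$. On $F$, the second factor of $\psi$ is at most $\rho=(1-m/(2\alpha))_+$. Therefore

$$\psi\le\rho\,1\{Z^2>z^2B\}+(1-\rho)1_{F^c}.$$

Taking expectations,

$$E\psi\le\rho\Big(\alpha+\frac m4\Big)+(1-\rho)\frac\alpha2=\frac\alpha2+\frac\alpha2\,\rho\Big(1+\frac m{2\alpha}\Big)\le\alpha .$$

This argument allows any dependence between $Z$ and $S$.

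*Step 2: its power.* Under $V_0$, $Z$ and $S$ are independent. For $|\delta|\ge d\sqrt v$ the power is therefore at least

$$(1-\eta)\Pr(|\zeta+d|>z\sqrt B),\qquad \eta=\frac{\sqrt2\lambda\varepsilon}{B}\le\frac{1-\phi}2 .$$

Let $d(\varepsilon)>0$ be the value of $d$ at which this bound equals $\phi$. It exists because $\alpha<\phi/(1-\eta)\le2\phi/(1+\phi)<1$. By the implicit function theorem it is smooth on $[0,\infty)$, and $d(0)=d_0$. Moreover,

$$d(\varepsilon)\le z\sqrt B+z_{2\phi/(1+\phi)}.$$

Smoothness for $\varepsilon\le1$, and this inequality for $\varepsilon>1$, give $d(\varepsilon)^2\le d_0^2(1+C\varepsilon)$. This is the upper bound in (6).

For the lower bound, let $\psi$ be any level $\alpha$ test with power at least $\phi$ at $V_0$ for $|\delta|\ge d\sqrt v$. By Lemma 1 we may assume that it depends only on $(Z,w)$.

*Step 3: $d^2\ge c\varepsilon$.* Take an attainable triple $(g,u,H)$ with $g>0$ and $\|H\|_F\le1$. Put $t=(\phi-\alpha)^2/20$.

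Let $Q_1$ be the null law of $(Z,w)$ corresponding to $(tg,tu,tH)$. Let $Q_2$ be its law under $V_0$ when $\delta/\sqrt v$ is drawn from $N(0,tg)$. After $Z$ is divided by $\sqrt{1+tg}$, these laws are $N(0,I+E)$ and $N(0,I)$. By (S1),

$$\|E\|_F^2=t^2\|H\|_F^2+\frac{2t^2|u|^2}{1+tg}\le t^2+4t\,\frac{t(1+g)}{1+tg}\le5t .$$

Thus $\|E\|_F\le(\phi-\alpha)/2\le1/2$. Since $x-\log(1+x)\le x^2$ for $x\ge-1/2$, the Kullback–Leibler divergence of $Q_1$ from $Q_2$ is at most $\|E\|_F^2/2$. By Pinsker's inequality, their total variation distance is at most $(\phi-\alpha)/4$. Hence

$$\phi-\frac d{\sqrt{tg}}\ \le\ \phi\Pr(\sqrt{tg}\,|\zeta|\ge d)\ \le\ E_{Q_2}\psi\ \le\ \alpha+\frac{\phi-\alpha}4 .$$

Rearranging and taking the supremum over $g$ gives

$$d^2\ge(\phi-\alpha)^4\varepsilon/36 .\tag{S2}$$

In particular, $\Delta^*=\infty$ when $\varepsilon=\infty$.

*Step 4: $d-d_0\ge c\min(1,\varepsilon^2)$.* Let $E_0$ denote expectation when $(Z,w)\sim N(0,I)$. Put $\psi_0=1\{|Z|>z\}$ and $\Lambda(x)=e^{-d^2/2}\cosh(dx)$. Averaging the power at $\delta=\pm d\sqrt v$ gives $E_0[\psi\Lambda(Z)]\ge\phi$. Since $E_0\psi\le\alpha=E_0\psi_0$,

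$$\Pi(d)-\phi\ \ge\ E_0[(\psi_0-\psi)\Lambda(Z)]\ \ge\ E_0\big[|\psi_0-\psi|\,|\Lambda(Z)-\Lambda(z)|\big].$$

Thus $d\ge d_0$. We may now assume $d\le d_0+1$ and $\varepsilon>0$, since otherwise the claim is immediate.

Put $R=\big||Z|-z\big|$. Convexity of $\Lambda$ gives $|\Lambda(Z)-\Lambda(z)|\ge R\{\Lambda(z)-\Lambda(0)\}/z\ge bR$ for a constant $b>0$. As $\Pi$ is 1-Lipschitz,

$$d-d_0\ \ge\ b\,E_0[|\psi_0-\psi|R].\tag{S3}$$

Let $\varepsilon_1=\min(\varepsilon,1)$. By convexity there is an attainable triple with $g=\varepsilon_1/2$ and $\|H\|_F\le1$. By (S1) it satisfies $g^2+2|u|^2+\|H\|_F^2<9$. Dividing it by 12 gives a null law $N(0,I+E)$ with $\|E\|_F\le1/4$ and $\mathrm{Var}(Z)=1+\varepsilon_1/24$.

Let $L$ be the density of this law relative to $N(0,I)$. Under it, $\psi_0$ rejects with probability at least $\alpha+c_1\varepsilon_1$, whereas $\psi$ rejects with probability at most $\alpha$. So

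$$c_1\varepsilon_1\le E_0[|\psi_0-\psi|L].\tag{S4}$$

Let $e_j$ be the eigenvalues of $E$. The measure with density $L^3$ relative to $N(0,I)$ has total mass

$$\prod_j(1-3e_j^2-2e_j^3)^{-1/2}\le(1-7/32)^{-1/2}<1.14 .$$

It is proportional to a normal law whose covariance has eigenvalues $(1+e_j)/(1-2e_j)\ge1/2$. Its $Z$-marginal therefore has Lebesgue density less than one. The same is true of the measure with density $L$.

For any $x>0$, considering separately the cases $L\le R/x$ and $L>R/x$ gives

$$|\psi_0-\psi|L\ \le\ |\psi_0-\psi|\frac Rx+L\,1\{R\le x\}+\frac{x^2L^3}{R^2}1\{R>x\}.$$

By the density bounds, each of the last two terms has $E_0$-expectation at most $4x$. Together with (S3) and (S4), this yields

$$c_1\varepsilon_1\le\frac{d-d_0}{bx}+8x .$$

The choice $x=c_1\varepsilon_1/16$ gives $d-d_0\ge bc_1^2\varepsilon_1^2/32$.

*Step 5: conclusion.* When $\varepsilon$ exceeds a sufficiently large constant, (S2) gives $d^2-d_0^2\ge c\varepsilon$. For smaller $\varepsilon$, Step 4 gives $d^2-d_0^2\ge c\min(\varepsilon,\varepsilon^2)$. Taking the infimum over $d$ proves the lower bound in (6). Parts (a) and (b) follow because $v+s=v(1+\varepsilon)$. ∎

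*The nonrandomized test of Remark 3.3.1.* For $0<\gamma<\alpha$, reject when

$$Z^2>z_{1-(\alpha-\gamma)/2}^2\,\big(1+\varepsilon+|S|/t_\gamma\big).$$

By Lemmas 2 and 3, the last factor is at least $\mathrm{Var}_V(Z)$ with probability at least $1-\gamma$. The test thus has level $\alpha$. Under $V_0$, Chebyshev's inequality gives $|S|\le\varepsilon\sqrt{2/\gamma}$ with probability at least $1-\gamma$. Taking $\gamma=\min(\alpha,1-\phi)/2$ gives the order in part (a). Letting $\gamma\to0$ sufficiently slowly as $\varepsilon\to0$ gives the limit in part (b).

### Proof of Proposition 3.1.1

First let $\mathcal V=\{\sigma^2I:\sigma^2>0\}$. Then $\nu$ equals the residual degrees of freedom. Student's test has critical value $z+O(\nu^{-1})$. The variable $(\chi_\nu^2/\nu)^{1/2}-1$ has mean and second moment $O(\nu^{-1})$. A Taylor expansion therefore gives power $\Pi(d)+O(\nu^{-1})$ at $|\delta|=d\sqrt v$, uniformly in $d$. Hence $\Delta^*/\Delta_0\le1+O(\nu^{-1})$, and (6) gives the matching lower bound.

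Next let $\mathcal V=\{V_0+tXqq^TX^T:0\le t\le\varepsilon v\}$, where $\ell^Tq=1$, and let $\varepsilon\to0$. Then $u=0$, $H=0$ and $s/v=\varepsilon$, and $w$ carries no information.

For $d\in[d_0,d_0+1]$, consider testing $Z\sim N(0,1+\varepsilon)$ against the equal mixture of $N(\pm d,1)$. Up to a constant, the log likelihood ratio is

$$\log\cosh(dZ)-\frac{\varepsilon Z^2}{2(1+\varepsilon)}.$$

It is unimodal in $|Z|$, with mode at least $c/\varepsilon$. So the most powerful level $\alpha$ test rejects on a set $\{x_1<|Z|<x_2\}$ with $x_2\ge c/\varepsilon$. The level condition forces $x_1=z\sqrt{1+\varepsilon}-o(\varepsilon)$. The power is then at most $\Pi(d)-c\varepsilon$ for small $\varepsilon$. Hence $\Delta^*/\Delta_0\ge1+c\varepsilon$, and (6) gives the matching upper bound. ∎

### Proof of Theorem 3.2.1

Multiplying $Y$ by the block diagonal matrix $V_0^{-1/2}$ preserves all conditions and quantities, so we take $V_0=I$. Let $M$ be the orthogonal projection onto $\ker X^T$, so that $\|E\|_{V_0}=\|MEM\|_F$. Let $I_i$ be the coordinate projection onto school $i$. Put

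$$a_i=I_ia,\qquad M_i=I_iMI_i,\qquad h_i=\mathrm{tr}\{I_i(I-M)\}.$$

Then $\sum_ih_i=p$ and $M_i\succeq(1-h_i)I_i$.

Assume first that $v_{\max}<\infty$. The GLS weights without school $i$ have the form $a_{(i)}=(I-I_i)Xq_i$, with $X^Ta_{(i)}=\ell$. Define

$$m_i=a-a_{(i)},\qquad b_i=I_iXq_i,\qquad\omega_i=v_{(i)}-v .$$

Since $X^Tm_i=0$, $Ma=0$ and $MX=0$, we have

$$m_i=Mb_i,\qquad a_i=I_im_i=M_ib_i,\qquad\omega_i=|m_i|^2=b_i^TM_ib_i=a^Tb_i .\tag{S5}$$

*Upper bound in (a).* Let $J=\sum_im_im_i^T$, so that $J=MJM$. For block diagonal $V$, retaining only block $i$ in $m_i^TVm_i$ gives Hansen's inequality

$$\mathrm{tr}(JV)\ \ge\ \sum_ia_i^TVa_i\ =\ a^TVa .\tag{S6}$$

Thus $a^T(V-I)a\le\mathrm{tr}J-v+\mathrm{tr}\{JM(V-I)M\}$, and so

$$s\le\mathrm{tr}J-v+\|J\|_F .$$

By (S5), $|a_i|^2=b_i^TM_i^2b_i\ge(1-h_i)\omega_i$. Therefore

$$\mathrm{tr}J-v=\sum_i(\omega_i-|a_i|^2)\le\sum_ih_i\omega_i\le p\,\omega .\tag{S7}$$

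If $h_i\le1/2$, then $|b_i|^2\le2\omega$. The $b_i$ are mutually orthogonal, so these schools together contribute at most $2\omega$ to $\|J\|_{\rm op}$. There are fewer than $2p$ other schools, and each contributes at most $\omega$. Hence $\|J\|_{\rm op}\le4p\,\omega$ and

$$\|J\|_F^2\le\|J\|_{\rm op}\,\mathrm{tr}J\le4p\,\omega(v+p\,\omega).$$

Combining these bounds gives $s\le3p\,\omega+2\sqrt{p\,\omega v}$.

*Lower bound in (a).* Fix $i$. Put $f_j=I_jXq_i$ and $E=t\sum_jf_jf_j^T$ with $t>0$. By (R), $I+E\in\mathcal V$. We have $f_i=b_i$ and $\sum_{j\ne i}|f_j|^2=|a_{(i)}|^2=v+\omega_i$. By (S5),

$$\|MEM\|_F\le\mathrm{tr}(MEM)\le t(v+2\omega_i),\qquad a^TEa\ge t(a^Tb_i)^2=t\omega_i^2 .$$

Taking $t=1/(v+2\omega_i)$ and maximizing over $i$ gives the bound.

If $v_{(i)}=\infty$, there is a $q$ with $\ell^Tq\ne0$ and $X_jq=0$ for all $j\ne i$. The perturbation in (R) is then $E=Xqq^TX^T$. It satisfies $MEM=0$ and $a^TEa=(\ell^Tq)^2$. Rescaling $q$ shows that $s=\infty$.

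*Part (b).* Part (a) gives

$$\frac{v_{\max}}2\le\frac{(v+\omega)^2}{v+2\omega}\le v+s\le2v+4p\,\omega\le4p\,v_{\max}.$$

For bounded $p$ it also shows that $s/v\to0$ if and only if $\omega/v\to0$. Now apply Theorem 3.1.1. Condition (R) was used only for the lower bound on $s$.

*Part (c).* Let $Q=\sum_i(m_i^TY)^2$, the sum of squared changes in $\hat\delta$ when one school is deleted. Reject when

$$\hat\delta^2>z_{1-\alpha/4}^2\,Q/t_{\alpha/2}.$$

Each $m_i^TY$ has mean zero. By (S6) and Lemma 3, $Q/t_{\alpha/2}\ge\mathrm{Var}_V(\hat\delta)$ with probability at least $1-\alpha/2$ under every block diagonal $V$. So the test has level $\alpha$.

If $V\preceq I$, then $\mathrm{Var}_V(\hat\delta)\le v$, and $E_VQ\le\mathrm{tr}J\le p\,v_{\max}$ by (S7). Markov's inequality for $Q$ and for $(\hat\delta-\delta)^2$ gives the power claim. ∎

### Proof of Theorem 3.3.1

Let $\Theta=\{\theta\ge0:V(\theta)\text{ is positive definite}\}$. Now let $U$ be any fixed basis matrix of $\ker X^T$. Put $y=U^TY$ and $R(\theta)=U^TV(\theta)U=\sum_k\theta_kR_k$, and let $p_\theta$ be the density of $y$.

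If the eigenvalues of $R(\theta)^{-1}R(\theta')$ are $e^{x_j}$, the Bhattacharyya distance is

$$D(\theta,\theta')=-\log\int\sqrt{p_\theta p_{\theta'}}=\frac12\sum_j\log\cosh(x_j/2).$$

We use three facts.

* **(F1)** $\sqrt D$ satisfies the triangle inequality. This follows from the theorem of Sra (2016) that $[\log\det\{(A+B)/2\}-\tfrac12\log\det(AB)]^{1/2}$ is a metric on positive definite matrices.
* **(F2)** If $D(\theta,\theta')\le K$, then every $|x_j|\le4K+2$, because $\log\cosh x\ge|x|-\log2$.
* **(F3)** If every $|x_j|\le b$, then three quantities are comparable to $\sum_jx_j^2$, with factors depending only on $b$. They are $D(\theta,\theta')$, the squared seminorm $\|V(\theta')-V(\theta)\|_{V(\theta)}^2=\sum_j(e^{x_j}-1)^2$, and the Kullback–Leibler divergence $\frac12\sum_j(e^{-x_j}-1+x_j)$.

Fix a maximal set $\mathcal N\subset\Theta$ whose distinct points satisfy $D>1$. Every $\theta\in\Theta$ then has a point $\vartheta\in\mathcal N$ with $D(\theta,\vartheta)\le1$.

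**Lemma 4.** *For every $\theta\in\Theta$ and $K\ge1$, at most $C_rK^{3r/2}$ points $\vartheta\in\mathcal N$ satisfy $D(\theta,\vartheta)\le K$, where $C_r$ depends only on $r$. Moreover, there are an estimator $\hat\vartheta(y)\in\mathcal N$ and a constant $K_0=K_0(r,\gamma)\ge1$ such that*
$$\Pr_\theta\{D(\theta,\hat\vartheta)>K_0\}\le\gamma/2\qquad\text{for every }\theta\in\Theta .$$

*Proof.* For the count, apply a congruence so that $R(\theta)=I$. Discard any zero $R_k$ and rescale the coordinates so that $\|R_k\|_{\rm op}=1$. Put $b=e^{-4K-2}$. By (F2), every point $\vartheta$ being counted satisfies $bI\preceq R(\vartheta)\preceq b^{-1}I$, and hence $\vartheta_k\le b^{-1}$.

Classify these points by the integers $\lfloor\log_2(\vartheta_k+b/r)\rfloor$. There are at most $C_rK^r$ classes. Two points of one class satisfy

$$R(\vartheta)\preceq2\sum_k(\vartheta'_k+b/r)R_k\preceq2R(\vartheta')+2bI\preceq4R(\vartheta').$$

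Fix a member $\bar\vartheta$ of the class. By (F3), $\sqrt{D(\vartheta,\vartheta')}$ is within an absolute factor of

$$\big\|R(\bar\vartheta)^{-1/2}\{R(\vartheta)-R(\vartheta')\}R(\bar\vartheta)^{-1/2}\big\|_F .$$

This is a Euclidean distance in a space of dimension at most $r$. In it, the points of the class are separated by an absolute constant. By (F1) their diameter is at most $C\sqrt K$. A volume comparison bounds their number by $(C\sqrt K)^r$, which proves the count.

It follows that $\mathcal N$ is countable. The series $\sum_{\vartheta\in\mathcal N}e^{-D(\theta,\vartheta)}$ converges, and its part over $D>K$ tends to zero at a rate depending only on $r$. Since $E_\theta\sqrt{p_\vartheta/p_\theta}=e^{-D(\theta,\vartheta)}$, the series $\sum_\vartheta\sqrt{p_\vartheta(y)}$ is finite for almost every $y$. So $p_\vartheta(y)$ has a maximizer $\hat\vartheta$ over $\mathcal N$. We break ties by a fixed enumeration.

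Choose $\vartheta_0\in\mathcal N$ with $D(\theta,\vartheta_0)\le1$. The negative part of $\log(p_\theta/p_{\vartheta_0})$ has expectation at most one under $\theta$. By (F2) and (F3), its positive part therefore has expectation at most an absolute constant $C$. Markov's inequality gives, for $t>0$,

$$\Pr_\theta\{D(\theta,\hat\vartheta)>K\}\le\Pr_\theta(p_{\vartheta_0}<e^{-t}p_\theta)+\sum_{D(\theta,\vartheta)>K}\Pr_\theta(p_\vartheta\ge e^{-t}p_\theta)\le\frac Ct+e^{t/2}\sum_{D(\theta,\vartheta)>K}e^{-D(\theta,\vartheta)}.$$

Choose first $t$ and then $K=K_0$ so that each term is at most $\gamma/4$. ∎

**Lemma 5.** *If $\theta,\theta',\theta''\in\Theta$ satisfy $D\le K$ pairwise, then, with $C$ depending only on $K$,*

$$v(\theta)\le\mathrm{Var}_\theta(\hat\delta_{\theta'})\le v(\theta')+Cs(\theta'),\tag{S8}$$

$$\mathrm{Var}_\theta(\hat\delta_{\theta'}-\hat\delta_{\theta''})\le C\{s(\theta')+s(\theta'')\}.\tag{S9}$$

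*Proof.* The first inequality in (S8) is the Gauss–Markov theorem. Convexity and (5) give

$$a^T(V-V_0)a\le s\max(1,\|V-V_0\|_{V_0})\qquad\text{for all }V\in\mathcal V .$$

Applying this at $V_0=V(\theta')$, with (F2) and (F3), gives the second inequality.

The difference $\hat\delta_{\theta'}-\hat\delta_{\theta''}$ is linear in $y$ and is uncorrelated with $\hat\delta_{\theta'}$ under $\theta'$. Using (S8) twice,

$$\mathrm{Var}_{\theta'}(\hat\delta_{\theta'}-\hat\delta_{\theta''})=\mathrm{Var}_{\theta'}(\hat\delta_{\theta''})-v(\theta')\le v(\theta'')-v(\theta')+Cs(\theta'')\le C\{s(\theta')+s(\theta'')\}.$$

Finally, $R(\theta)\preceq e^{4K+2}R(\theta')$ by (F2), which gives (S9). ∎

*Construction.* In the rest of the proof, constants depend only on $r$, $\alpha$ and $\gamma$. For each $\vartheta\in\mathcal N$ choose $\vartheta^\circ\in\Theta$ with

$$D(\vartheta,\vartheta^\circ)\le K_0,\qquad s(\vartheta^\circ)\le2\inf\{s(\theta):D(\vartheta,\theta)\le K_0\}.$$

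This is possible because the infimum is positive. Indeed, let $f_0=\dim y$. Rescaling $\theta$ in (5) gives $s(\theta)\ge v(\theta)/\sqrt{f_0}$. Then (S8) gives $0<v(\vartheta)\le(\sqrt{f_0}+C)s(\theta)$ for every $\theta$ in the infimum.

Put $\tilde\theta=\hat\vartheta^\circ$ and

$$\mathcal J=\hat\delta_{\tilde\theta}\pm\big\{z'\sqrt{v(\tilde\theta)}+C_1\sqrt{s(\tilde\theta)}\big\},$$

where $C_1$ is chosen below. If $s(\tilde\theta)=\infty$, the interval is the real line.

Fix the true parameter $(\beta,\theta)$ and define the nonrandom set

$$\mathcal C=\{\vartheta^\circ:\ \vartheta\in\mathcal N,\ D(\theta,\vartheta)\le K_0\}.$$

It is nonempty, and its size is bounded by Lemma 4. By (F1), all pairs in $\mathcal C\cup\{\theta\}$ satisfy $D\le16K_0$. By construction, $s(\theta')\le2s(\theta)$ for each $\theta'\in\mathcal C$.

By Lemma 4, (S9), Chebyshev's inequality and a union bound, there is an event $\mathcal E$ of probability at least $1-\gamma$ on which $\tilde\theta\in\mathcal C$ and

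$$|\hat\delta_{\theta'}-\hat\delta_{\theta''}|\le C\sqrt{s(\theta')+s(\theta'')}\qquad\text{for all }\theta',\theta''\in\mathcal C\cup\{\theta\}.\tag{S10}$$

*Part (a).* Let $\theta_*$ minimize $s$ over $\mathcal C$. Since $\theta_*$ is nonrandom,

$$|\hat\delta_{\theta_*}-\delta|\le z'\sqrt{\mathrm{Var}_\theta(\hat\delta_{\theta_*})}$$

with probability $1-\alpha+\gamma$. On $\mathcal E$ we have $s(\theta_*)\le s(\tilde\theta)$, and two applications of (S8) give

$$\mathrm{Var}_\theta(\hat\delta_{\theta_*})\le v(\theta_*)+Cs(\theta_*)\le v(\tilde\theta)+2Cs(\tilde\theta).$$

Combining this with (S10), we have with probability at least $1-\alpha$

$$|\hat\delta_{\tilde\theta}-\delta|\le z'\sqrt{v(\tilde\theta)}+C_1\sqrt{s(\tilde\theta)}$$

for a constant $C_1=C_1(r,\alpha,\gamma)$. This fixes $C_1$ and proves (a).

*Part (b).* On $\mathcal E$ we have $s(\tilde\theta)\le2s(\theta)$. Also $v(\tilde\theta)\le v(\theta)+Cs(\theta)$ by (S8), and $|\hat\delta_{\tilde\theta}-\hat\delta_\theta|\le C\sqrt{3s(\theta)}$ by (S10). These three bounds give the stated containment. The power bound (7) follows because $\hat\delta_\theta\sim N(\delta,v(\theta))$. ∎

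### Proof of Proposition 4.1.1

In a balanced design, the analysis of variance strata are common eigenspaces of all $V\in\mathcal V$. Two dimensions of the column space of $X$ lie among the school means, and two lie among the school-level subgroup contrasts. Let $\lambda_k$ and $\lambda_k'$ be the eigenvalues of $V_0$ and $V$ on stratum $k$, and let $f_k$ be its residual dimension. Then

$$\|V-V_0\|_{V_0}^2=\sum_kf_k(\lambda_k'/\lambda_k-1)^2 .$$

The vector $a$ lies in a single stratum. In the first row of the table this stratum consists of the class-level subgroup contrasts, and in the other rows it consists of the school-level subgroup contrasts. Its residual dimension is $f$, and its eigenvalue $\lambda$ is the sum of variance components in the formula for $v$. Thus $v=\lambda|a|^2$ is as tabulated, and $g=\lambda'/\lambda-1$. The display gives $fg^2\le\|V-V_0\|_{V_0}^2$, so $\nu\ge f$.

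For the other bound, increase $\sigma_{\rm grp}^2$ in the first row and $\sigma_{\rm sg}^2$ in the other two. This adds the same amount to $\lambda$ and to the eigenvalues on the class means (first row) or the school means (other rows), and changes nothing else. Those additional eigenvalues are at least $\lambda$ and have total residual dimension $f$. Hence $\|V-V_0\|_{V_0}^2\le2fg^2$. Taking $g=(2f)^{-1/2}$ gives $\nu\le2f$. ∎
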